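# An explicit sampling bound for the convergence of refined instrumental variable iterations under multisine excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRIVC-c method identifies continuous-time systems from a multisine input and a sampled output. Its known consistency theorem requires regular sampling with an unspecified small period, and it assumes that the iterations converge. This paper proves convergence under an explicit sampling bound. We assume the correct denominator order $n$, first-order-hold output interpolation, regular or independent identically distributed sampling intervals, and independent stationary noise with bounded spectral density. Let $m$ be the numerator order, and let $\rho$ bound the input frequencies and the moduli of the poles. Then intervals up to $1/(3(n+m+1)\rho\sqrt\beta)$ suffice, where $\beta$ measures closeness to a pole-zero cancellation and equals one for all-pole systems. For large sample sizes and initial models in an explicit region, the iterations converge geometrically to the global least-squares estimate, which is strongly consistent. The bound is uniform over all sufficiently exciting multisines in the band. It is sharp up to an absolute constant for all-pole models of every order $n\ge2$, and the exponent of $\beta$ cannot be reduced.

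## 1 Introduction

Continuous-time models are often estimated directly from sampled data by the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) of Young and Jakeman [17]. Each iteration passes the data through filters built from the previous estimate, and so needs a reconstruction of the signals between samples. Pan et al. analysed the consistency [12] and efficiency [13] of the method for inputs generated by a hold device. González, Rojas, Pan and Welsh [5] introduced a variant for multisines, SRIVC-c, which filters the input exactly and interpolates only the output. They proved generic consistency for all regular sampling periods below some $h^*>0$.

Their theorem gives no value for $h^*$, takes the convergence of the iterations as a hypothesis, and leaves irregular sampling open. Later analyses of related estimators [6,7] also concern the point of convergence, and compare the interpolation error with the smallest singular value of a moment matrix. That singular value can be arbitrarily small when the excitation is poorly conditioned. For regularly sampled multisine data, the prediction error estimator has been analysed under slow sampling [8] and in finite samples [9]. These results describe the minimiser of a cost, and do not say whether SRIVC-c reaches it. Algorithms for irregular sampling are given in [3,4], and the convergence of related discrete-time iterations is studied in [14,15].

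The contributions of this paper are the following.

- We give an explicit sampling bound under which the unmodified SRIVC-c iterations converge, for all large sample sizes, from an explicit region of initial models. The limit is the global least-squares estimate, and it is strongly consistent.
- The bound does not depend on the amplitudes, phases, number or spacing of the sinusoids. For all-pole systems it does not depend on the damping either.
- The result covers independent identically distributed (i.i.d.) sampling intervals, including Poisson sampling.
- We prove that the dependence of the bound on the order and on pole-zero proximity cannot be improved.
- We compute the leading-order convergence rate for all-pole models. It shows that the one-step convergence stated in [5] fails when the output is interpolated.

Throughout, the denominator order is correct, the output is interpolated by a first-order hold (FOH), and the noise is stationary with bounded spectral density. The case of surplus poles, which [5] allows, is not covered.

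Section 2 formulates the problem and Section 3 recalls the estimator. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The technical lemmas are proved in the Appendix.

## 2 Problem formulation

Let $p$ be the differentiation operator. Consider the system
$$x(t)=G^*(p)u(t),\qquad G^*=B^*/A^*,$$
in steady state under the real multisine
$$u(t)=\sum_{l=1}^{L}c_le^{s_lt},\qquad c_l\neq0 .$$
The *lines* $s_l$ are distinct and purely imaginary. An offset plus $m_u$ sinusoids gives $L=2m_u+1$. The measurements are
$$y(t_k)=x(t_k)+v(t_k),\qquad k=1,\dots,N.$$
The intervals $\Delta_k=t_k-t_{k-1}$ are i.i.d. copies of a random variable $\Delta>0$ with finite mean. Regular sampling is the case $\Delta\equiv h$.

Let $\mathcal P_d$ denote the polynomials of degree at most $d$. A model is $G=B/A$, with $A$ monic of degree $n$ and $B\in\mathcal P_m$, where $m\le n$. Its parameter vector $\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$ is defined by
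$$A(p)/A(0)=1+a_1p+\dots+a_np^n,\qquad B(p)/A(0)=b_0+\dots+b_mp^m .$$
This is the parametrisation of [5]. We write $q=n+m+1$ for the number of parameters, and $\theta^*$ for the true vector.

## 3 The SRIVC-c estimator

We use the notation of [5]. The term $\{H(p)u\}_{t_k}$ is the exact steady-state response of $H$ to $u$ at time $t_k$. The term $H(p)y(t_k)$ is the response at $t_k$, starting from rest at $t_1$, to the piecewise linear interpolant of the output samples.

Given a stable model $G_j=B_j/A_j$, SRIVC-c forms $y_f(t_k)=A_j^{-1}(p)y(t_k)$ and
$$\varphi_f(t_k)=\Big[\tfrac{-p}{A_j}y(t_k),\dots,\tfrac{-p^n}{A_j}y(t_k),\ \{\tfrac{1}{A_j}u\}_{t_k},\dots,\{\tfrac{p^m}{A_j}u\}_{t_k}\Big]^\top,$$
$$\hat\varphi_f(t_k)=\Big[\{\tfrac{-pG_j}{A_j}u\}_{t_k},\dots,\{\tfrac{-p^nG_j}{A_j}u\}_{t_k},\ \{\tfrac{1}{A_j}u\}_{t_k},\dots,\{\tfrac{p^m}{A_j}u\}_{t_k}\Big]^\top .$$
The next estimate is
$$\theta_{j+1}=\Big[\frac1N\sum_{k=1}^N\hat\varphi_f(t_k)\varphi_f^\top(t_k)\Big]^{-1}\frac1N\sum_{k=1}^N\hat\varphi_f(t_k)y_f(t_k),\tag{1}$$
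and unstable poles are reflected. Taking $A_j$ monic only introduces a constant factor that cancels in (1). We call the inverted matrix the *normal matrix*, and we let the iterations run without a stopping rule.

If $A=A_j$ and $B_j$ are coprime, then $pB_j,\dots,p^nB_j,A_j,\dots,p^mA_j$ form a basis of $\mathcal P_{q-1}$. Hence (1) amounts to solving
$$\frac1N\sum_{k=1}^N\Big\{\frac{p^a}{A^2}u\Big\}_{t_k}\Big(\frac{A^+}{A}y(t_k)-\Big\{\frac{B^+}{A}u\Big\}_{t_k}\Big)=0,\qquad 0\le a<q,\tag{2}$$
for $(A^+,B^+)\in\mathcal P_n\times\mathcal P_m$, up to scale. The normal matrix is non-singular exactly when (2) has no non-zero solution with $A^+(0)=0$. When (2) has a unique solution with $A^+$ monic, we write $A^+=T_N(A)$.

The instrument $\hat\varphi_f$ is proportional to the gradient of $\{G(p)u\}_{t_k}$ with respect to $\theta$. As is well known (see, e.g., [13,14]), a coprime stable model therefore solves (2) with $(A^+,B^+)=(A,B)$ exactly when it is a stationary point of
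$$V_N(\theta)=\frac1N\sum_{k=1}^N\big(y(t_k)-\{G(p)u\}_{t_k}\big)^2 .$$

### 3.1 The known consistency result

The main theorem of [5] concerns regular sampling, and assumes that all iterates are stable and coprime. It makes three statements:

1. For $h$ below some $h^*>0$, the limiting normal matrix is generically non-singular.
2. For such $h$, if the iterations converge, their limit is $\theta^*$.
3. Each iterate $\theta_{j+1}$, $j\ge1$, tends to $\theta^*$ as $N\to\infty$.

Theorem 1 below has the same three parts. It makes $h^*$ explicit, proves convergence, and replaces the third statement by a geometric bound. Theorem 3 shows that this replacement is necessary.

## 4 Convergence of the iterations

### 4.1 An explicit sampling bound

The assumptions are as follows.

- **(A1)** $A^*$ is stable and monic of degree $n\ge1$, $B^*\in\mathcal P_m$, and $A^*$ and $B^*$ are coprime.
- **(A2)** $\{v(t_k)\}$ is strictly stationary, has zero mean and bounded spectral density, and is independent of the sampling instants.
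- **(A3)** The number of lines satisfies $L\ge q$.
- **(A4)** The lines and the zeros of $A^*$ have modulus at most $\rho$.

Put
$$R=\frac{\rho}{2^{1/q}-1},\qquad \Big\|\sum_af_as^a\Big\|=\sum_a|f_a|R^a .$$
This norm on power series is submultiplicative, and $|f(s)|\le\|f\|$ for $|s|\le R$. Note that $(R+\rho)^q=2R^q$ and $R>2\rho$.

Three quantities enter the result. The first describes the system. Let $W\in\mathcal P_{n-1}$ satisfy $WB^*\equiv1 \pmod{A^*}$, and set
$$\beta=\|W\|\,\|B^*\| .$$
We have $\beta\ge1$ by Lemma 5, and $\beta=1$ if $B^*$ is constant.

The second describes the sampling:
$$\eta=\frac{\mathbb E\int_0^\Delta e^{R\tau}\big[1+\frac\tau\Delta(e^{R\Delta}-1)-e^{R\tau}\big]\,d\tau}{\mathbb E\int_0^\Delta(2-e^{2R\tau})\,d\tau}.$$
We set $\eta=\infty$ if the denominator is not positive.

The third describes a stable model denominator $A$. For each set $S$ of $q$ indices of lines, let
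$$\nu_l=\frac{|c_l|^2}{|A(s_l)|^4}\,\frac{A(s_l)}{A^*(s_l)},\qquad \nu_S=\prod_{l\in S}\nu_l\prod_{l<l'\text{ in }S}|s_l-s_{l'}|^2,$$
and define
$$\kappa(A)=\frac{\sum_S|\nu_S|}{\big|\sum_S\nu_S\big|}\in[1,\infty].$$
Clearly $\kappa(A^*)=1$ for every input, and $\kappa\equiv1$ if $L=q$. Moreover, $\kappa$ is finite almost everywhere, since $\sum_S\nu_S$ is a non-zero rational function of the coefficients of $A$.

Finally, let $r=\min_{\omega\in\mathbb R}|A^*(i\omega)|/(2q)$. We use two sets of real monic polynomials of degree $n$:
$$\mathcal B=\{A:\|A-A^*\|\le r\},$$
$$\mathcal D=\big\{A\text{ stable}:\ \|A\|<2R^n,\ \ \beta\eta\,\kappa(A)\,(r+2\|A-A^*\|)\le r\big\}.$$

**Theorem 1.** *Suppose that (A1)–(A4) hold and that $\beta\eta\le1/4$. This inequality holds if $\Delta\le h^*$ almost surely, where*
$$h^*=\frac{2^{1/q}-1}{2\rho\sqrt\beta}\ \ge\ \frac{1}{3q\rho\sqrt\beta},\tag{3}$$
*and also for Poisson sampling with mean interval at most $h^*/3$. Then $\mathcal B\subset\mathcal D$, and the following statements are true.*

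1. *The almost sure limit of the normal matrix is non-singular at every coprime model with $A\in\mathcal D$, and at Lebesgue-almost every stable model.*

2. *With probability one, for every compact $\mathcal K\subset\mathcal D$ there is an $N_0$ such that the following holds for $N\ge N_0$. The cost $V_N$ has a unique global minimiser $\hat\theta_N$ among stable models, with denominator $\hat A_N$. From every coprime initial model with $A_1\in\mathcal K$, the iterates (1) exist, are stable and coprime, and converge to $\hat\theta_N$, with*
$$\|A_{j+1}-\hat A_N\|\le2\beta\eta\,\|A_j-\hat A_N\|,\qquad j\ge2.\tag{4}$$
*Furthermore, $\hat\theta_N\to\theta^*$ almost surely.*

3. *For a fixed coprime initial model with $A_1\in\mathcal D$ and each $j\ge1$, the denominator $A_{j+1}$ converges almost surely as $N\to\infty$. Its limit is within $\frac r2(2\beta\eta)^{j-1}$ of $A^*$.*

*If $\Delta\le h\le h^*$, then $2\beta\eta\le\frac14(h/h^*)^2$.*

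Neither $h^*$ nor $\mathcal B$ depends on the input, except through $\rho$. The sample size $N_0$ does depend on it. As $\eta\to0$, the set $\mathcal D$ grows to include almost every stable denominator whose zeros have modulus at most $\rho$.

The proof avoids singular values altogether. It writes the limiting update as a composition of polynomial remainders and an average of such remainders. For the chosen $R$, taking a remainder does not increase the norm.

**Proof.** The sufficient conditions for $\beta\eta\le1/4$ and the last sentence of the theorem follow from Lemma 6, because $Rh^*=1/(2\sqrt\beta)$.

*The limiting update.* Lemma 6 also shows that the hypothesis of Lemma 4 holds. By Lemma 4, the equations (2) converge almost surely to
$$\sum_{l}\frac{|c_l|^2(-s_l)^a}{A(-s_l)^2}\Big(G^*(s_l)\widetilde{(A^+/A)}(s_l)-\frac{B^+(s_l)}{A(s_l)}\Big)=0,\qquad0\le a<q.\tag{5}$$
Here $\tilde H$ is the mean frequency response of $H$ combined with the hold, defined in (11).

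For $\delta\in\mathcal P_{n-1}$, put $D\delta=A\,\widetilde{(\delta/A)}-\delta$. If $A^+=cA+\delta$ with $c$ constant, the bracket in (5) is the value at $s_l$ of
$$\frac{B^*(A^++D\delta)-A^*B^+}{AA^*}.$$
Suppose that $\kappa(A)<\infty$, and let $\Pi$ be the projection onto $\mathcal P_{q-1}$ in Lemma 7. Since $A^*B^+-B^*A^+\in\mathcal P_{q-1}$, the system (5) is equivalent to
$$A^*B^+-B^*A^+=\Pi[B^*D\delta].\tag{6}$$
Given $A^+$, this equation has a solution $B^+\in\mathcal P_m$, necessarily unique, if and only if $A^*$ divides $B^*A^++\Pi[B^*D\delta]$. Define an operator on $\mathcal P_{n-1}$ by
$$E\delta=\big(W\,\Pi[B^*D\delta]\big)\bmod A^* .$$
The divisibility condition reads $(I+E)\delta=0$ when $c=0$, and $(I+E)\delta=A^*-A$ when $c=1$.

If $I+E$ is invertible, the solutions of (5) therefore form a line. This line is spanned by a pair with monic $A^+=T(A)$, where
$$T(A)-A^*=E(I+E)^{-1}(A-A^*).\tag{7}$$
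The derivation of (7) does not use any smallness of $\eta$.

If also $\|A\|<2R^n$, then Lemmas 5, 6 and 7 give
$$\|E\delta\|\le\big\|W\,\Pi[B^*D\delta]\big\|\le\varepsilon\|\delta\|,\qquad\varepsilon:=\beta\eta\,\kappa(A).\tag{8}$$
When $\varepsilon<1$, it follows that
$$\|T(A)-A^*\|\le\frac{\varepsilon}{1-\varepsilon}\|A-A^*\|.\tag{9}$$

*The sets $\mathcal B$ and $\mathcal D$.* Since $n\le q-1$,
$$\|A^*\|\le(R+\rho)^n\le\frac{2R^n}{1+\rho/R}\le2R^n-\rho R^{n-1}.$$
Also $r\le\rho^n/(2q)<\rho R^{n-1}$. Thus every $A\in\mathcal B$ satisfies $\|A\|<2R^n$, and by Lemma 5 its zeros lie in $|s|\le R$. On that disc $|A-A^*|\le r$, so no zero is purely imaginary. As $\mathcal B$ is convex and contains $A^*$, all its members are stable.

For $A\in\mathcal B$ we have $|A(s_l)/A^*(s_l)-1|\le1/(2q)$. Hence $|\arg\nu_S|\le q\arcsin\frac1{2q}\le\pi/6$ and $\kappa(A)\le6/5$. This gives $\mathcal B\subset\mathcal D$ and $\varepsilon\le3/10$ on $\mathcal B$, so
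$$\|T(A)-A^*\|\le\tfrac{12}{7}\beta\eta\,\|A-A^*\|,\qquad A\in\mathcal B.\tag{10}$$

For $A\in\mathcal D$, the defining inequality gives $\varepsilon<1$ and bounds the right side of (9) by $r/2$. In particular, $A^+=T(A)$ is stable.

The updated model is also coprime. Write $WB^*=1+VA^*$ and $Y=W\Pi[B^*D\delta]$, and let $C$ be the quotient of $Y$ on division by $A^*$. The remainder is $E\delta=A^*-A^+$. By (6),
$$A^*(WB^+-VA^+)=A^++Y=(1+C)A^* .$$
Now $\|Y\|\le\varepsilon\|\delta\|\le\frac{\varepsilon}{1-\varepsilon}\|A-A^*\|\le r/2$. Lemma 5 then gives $\|C\|\le r/(2(R-\rho)^n)<1$. So $WB^+-VA^+=1+C$ has no zero in $|s|\le R$, and this disc contains all zeros of $A^+$.

*Statement 1.* For $A\in\mathcal D$, the solutions of (5) are the multiples of a pair with stable $A^+$. Thus no non-zero solution has $A^+(0)=0$, and the limiting normal matrix is non-singular at coprime models.

For the generic claim we use the analyticity argument of [5,14]. By Lemma 4, the determinant is real analytic on the connected set of stable models. It is non-zero at the true model, so its zero set has measure zero.

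*Statement 2.* Work on the event of Lemma 4. The square system obtained from (5) by taking $A^+$ monic is non-singular on the compact set $\mathcal K\cup\mathcal B$. Hence $T_N\to T$ uniformly on a complex neighbourhood of this set, and the derivatives converge uniformly on the set itself. The same holds for the updated numerator.

For large $N$, therefore, $T_N$ maps $\mathcal K\cup\mathcal B$ into $\mathcal B$, and the updated model is coprime. All the iterates then exist, and no pole is ever reflected.

By (7) and (8), $\|T'(A^*)\|\le\frac43\beta\eta$. Choose a closed ball $\mathcal B_0\subset\mathcal B$ centred at $A^*$ on which $\|T'\|\le\frac32\beta\eta$. For large $N$, the map $T_N$ sends $\mathcal B_0$ into itself with Lipschitz constant at most $2\beta\eta\le1/2$. Its fixed point $\hat A_N$ satisfies
$$\|\hat A_N-A^*\|\le2\|T_N(A^*)-A^*\|\to0 .$$
On $\mathcal B\setminus\mathcal B_0$, inequality (10) gives, uniformly in $A$,
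$$\|T_N(A)-\hat A_N\|\le\tfrac{12}7\beta\eta\|A-\hat A_N\|+o(1),$$
while $\|A-\hat A_N\|$ stays bounded away from zero. This proves (4).

In particular, $\hat A_N$ is the only fixed point of $T_N$ in $\mathcal B$. The numerator $B_{j+1}$ is a continuous function of $A_j$, so $\theta_j$ converges to a limit $\hat\theta_N$. By (6), $\hat\theta_N\to\theta^*$.

It remains to identify $\hat\theta_N$. For $\gamma\in\mathbb C^L$, let $\mathcal L(\gamma)$ be Levy's linear least-squares fit [11], that is, the real $\theta$ minimising
$$\sum_l\Big|\gamma_l\Big(1+\sum_{a=1}^na_as_l^a\Big)-\sum_{a=0}^mb_as_l^a\Big|^2 .$$
At $\gamma_l=G^*(s_l)$ this problem has full column rank. Indeed, a null vector gives $F_1\in\mathcal P_n$ and $F_2\in\mathcal P_m$ with $F_1(0)=0$, such that $B^*F_1-A^*F_2$ vanishes at $L\ge q$ points. That polynomial is then zero, and coprimeness forces $F_1=F_2=0$. So $\mathcal L$ is continuous near this point, and it recovers every model whose frequency response at the lines is near that of $G^*$.

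For any stable model, put $d_l=c_l(G(s_l)-G^*(s_l))$. By Lemma 4,
$$V_N(\theta)-V_N(\theta^*)=d^HZ_Nd-2\operatorname{Re}(d^Hz_N),$$
where $Z_N\to I$ and $z_N\to0$ do not depend on $\theta$. Hence $d\to0$ uniformly on the set $\{V_N\le V_N(\theta^*)\}$. Applying $\mathcal L$ shows that this set shrinks to $\theta^*$.

Consequently, $V_N$ attains its global minimum, and every minimiser is a coprime stationary point with denominator in $\mathcal B$. That denominator is a fixed point of $T_N$, so the minimiser is $\hat\theta_N$.

*Statement 3.* The limit of $A_{j+1}$ is $T^j(A_1)$. The bound follows from $\|T(A_1)-A^*\|\le r/2$ and (10). ∎

A starting point computed from the data removes the condition on the initial model. The asymptotic variance then follows by the usual least-squares argument.

**Corollary 2.** *Under the hypotheses of Theorem 1, initialise SRIVC-c at $\mathcal L(\hat\gamma)$, where $\hat\gamma_l=(Nc_l)^{-1}\sum_ky(t_k)e^{-s_lt_k}$. Almost surely, for all large $N$, the iterations converge to $\hat\theta_N$. If the noise is also i.i.d. with variance $\sigma^2$, then*
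$$\sqrt N(\hat\theta_N-\theta^*)\Rightarrow\mathcal N(0,\sigma^2F^{-1}),\qquad F=\sum_l|c_l|^2\,\nabla_\theta G(s_l)\nabla_\theta G(s_l)^H\Big|_{\theta^*},$$
*whatever the law of $\Delta$.*

**Proof.** Lemma 4 gives $\hat\gamma_l\to G^*(s_l)$. The initial model is thus eventually coprime with $A_1\in\mathcal B$, and Statement 2 applies with $\mathcal K=\mathcal B$.

By Lemma 4, the Hessian of $V_N/2$ converges uniformly near $\theta^*$ to a continuous limit. This limit equals $F$ at $\theta^*$, and $F$ is positive definite by the rank argument above.

Let $\psi_k$ be the gradient of $\{G(p)u\}_{t_k}$ at $\theta^*$. The $\psi_k$ are bounded, and $N^{-1}\sum_k\psi_k\psi_k^\top\to F$ almost surely. Conditionally on the sampling instants, Lindeberg's theorem gives $N^{-1/2}\sum_k\psi_kv(t_k)\Rightarrow\mathcal N(0,\sigma^2F)$. Expanding $\nabla V_N(\hat\theta_N)=0$ around $\theta^*$ completes the proof. ∎

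### 4.2 Sharpness of the bound

We call the true model *repelling* if $T'(A^*)$ exists and has an eigenvalue of modulus greater than one. In the cases below Lemma 4 still applies. So, as in the proof of Statement 2, the least-squares estimate is consistent and its denominator is a fixed point of $T_N$. Since $T_N'\to T'$ near $A^*$, a repelling true model makes this fixed point unstable for all large $N$, almost surely.

**Theorem 3.** *Suppose that (A1)–(A4) hold.*

1. *Let $m=0$, $n\ge2$ and $A^*=(s+\rho)^n$, with regular sampling of period*
$$h\ge\frac{20}{(n-1)\rho}.$$
*There is an $\omega_0>0$ such that the true model is repelling for every input whose frequencies are at most $\omega_0$.*

2. *Let $n=m=1$, $\rho=1$ and $G^*(s)=(s+1-h^2/4)/(s+1)$, with lines $0,\pm i$ and regular sampling of period $h$. For all sufficiently small $h$, the true model is repelling and $h<34h^*$.*

3. *Let $m=0$, and fix the system and the input. Let $\Delta=h\Delta_0$, where $\Delta_0\in(0,1]$ has a fixed law. Let $Q=s^{n+1}-\Pi[s^{n+1}]$, with $\Pi$ taken at $A=A^*$, and let $\Omega$ be the largest modulus of a zero of*
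$$Q(s)\big[A^*(s)+(-1)^nA^*(-s)\big].$$
*Then $\Omega>0$, and as $h\to0$ the spectral radius of $T'(A^*)$ is*
$$\frac{\mathbb E\Delta^3}{12\,\mathbb E\Delta}\,\big(\Omega^2+o(1)\big).$$
*In particular, for every small $h>0$ and every $j\ge1$, there are initial models arbitrarily near $\theta^*$ for which $\lim_{N\to\infty}\theta_{j+1}\ne\theta^*$.*

**Proof.** In all three parts, $E$, $D$ and $\Pi$ are taken at $A=A^*$. By (7), $T'(A^*)=I-(I+E)^{-1}$ whenever $I+E$ is invertible.

*Statement 1.* Rescale time so that $\rho=1$. For small $\omega_0$ the hypothesis of Lemma 4 holds. As $B^*$ is constant,
$$(I+E)e=\Pi\big[A^*\widetilde{(e/A^*)}\big]\bmod A^*,\qquad e\in\mathcal P_{n-1}.$$
The function in brackets is holomorphic near $0$. By Lemma 7, $\Pi$ is a convex combination of interpolation operators on $n+1$ lines. As $\omega_0\to0$, these converge uniformly to the Taylor polynomial of degree $n$ at $0$.

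Hence $I+E$ tends to the operator $\Gamma$ of Lemma 8, uniformly over the inputs. For small $\omega_0$ it is therefore invertible and has an eigenvalue $\mu$ with $|\mu|<1/2$. The corresponding eigenvalue of $T'(A^*)$ has modulus $|1-1/\mu|>1$.

*Statement 2.* Here $q=L=3$ and $W=-4/h^2$, and $\Pi$ is reduction modulo $s^3+s$. By (13) and (14), $D1=h^2s^2/12+O(h^3)$ in norm. Since $(s+1)s^2\equiv s^2-s$, which equals $2$ at $s=-1$,
$$E=-\frac4{h^2}\Big(\frac{2h^2}{12}+O(h^3)\Big)\to-\frac23 .$$
So $T'(A^*)\to-2$. Also $\beta=4(R+1-h^2/4)/h^2$ with $R=1/(2^{1/3}-1)$. Therefore $h/h^*=2Rh\sqrt\beta\to4R\sqrt{R+1}<34$.

*Statement 3.* Put $c=\mathbb E\Delta^3/(12\,\mathbb E\Delta)$. By (13) and (14), $T'(A^*)=c\,\Sigma+O(h^3)$, where $\Sigma e=\Pi[s^2e]\bmod A^*$. Equivalently, $\Sigma e$ is the unique element of $\mathcal P_{n-1}$ such that $s^2e-\Sigma e\in\operatorname{span}\{Q,A^*\}$.

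For $z\ne0$, it follows that $z^2$ is an eigenvalue of $\Sigma$ exactly when a non-trivial combination of $Q$ and $A^*$ vanishes at both $z$ and $-z$. This means that
$$Q(z)A^*(-z)-Q(-z)A^*(z)=0 .$$
The weights $\nu_l$ are positive and invariant under $s_l\mapsto-s_l$, so $Q(-s)=(-1)^{n+1}Q(s)$. The spectral radius of $\Sigma$ is therefore $\Omega^2$.

Next, $\sum_l\nu_l\bar s_l^{\,n-1}s_l^{n+1}=-\sum_l\nu_l|s_l|^{2n}\ne0$. Thus $Q\ne s^{n+1}$, and so $\Omega>0$.

Finally, $(T^j)'(A^*)=T'(A^*)^j\neq0$ for small $h$. Hence $T^j$ is not constant on any neighbourhood of $A^*$. ∎

## 5 Examples

### 5.1 A second-order system

The simulations in [5] use $G^*(p)=1.25/(0.25p^2+0.7p+1)$, with unit sinusoids at $0.714$, $1.428$ and $2.142$ rad/s. Here $q=3$, $\beta=1$ and $\rho=2.142$, so (3) gives $h^*\approx0.0607$ s. The same value applies to every multisine in this band with at least three lines, and to i.i.d. intervals bounded by $h^*$.

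For the input of [5], we have $Q(s)\approx s(s^2+2.59)$ and $A^*(s)+A^*(-s)=2(s^2+4)$. Hence $\Omega=2$, and the local convergence factor under regular sampling is $h^2/3$ to leading order.

The constant in (3) is conservative. Accurate estimates are reported in [5] for periods up to $0.6$ s.

### 5.2 Sampling rules based on bandwidth

Consider all-pole models of order $n\ge2$. Let $h_n$ be the supremum of the $h$ such that, at every regular period up to $h$, the true model is a locally attracting fixed point of $T$ for all systems and inputs satisfying (A1), (A3) and (A4). Theorems 1 and 3 give
$$\frac1{3(n+1)\rho}\le h_n\le\frac{20}{(n-1)\rho}.$$
So no fixed ratio of sampling frequency to $\rho$ guarantees convergence for all orders.

With a zero present, Statement 2 of Theorem 3 shows that no such ratio works even for first-order systems. Since $\beta\to\infty$ in that example, the factor $\sqrt\beta$ in (3) cannot be replaced by a smaller power of $\beta$.

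## 6 Conclusions

For the correct denominator order and FOH output interpolation, we have obtained an explicit sampling bound for SRIVC-c under regular or i.i.d. sampling intervals. Below it, and for large samples, the iterations converge to the strongly consistent least-squares estimate, either from an explicit region or from a linear frequency-domain fit. The bound is uniform over the multisines in a band. Its dependence on the order of an all-pole model, and its dependence on $\beta$, are each sharp.

We have not determined the best constant, or whether almost every initial model leads to convergence at a fixed sampling period.

## 7 Appendix

Let $\mathcal I$ denote piecewise linear interpolation on the grid $0,\Delta_1,\Delta_1+\Delta_2,\dots$. For a stable proper $H(s)=H(\infty)+\int_0^\infty g(\tau)e^{-s\tau}d\tau$ and imaginary $s$, define
$$\tilde H(s)=H(\infty)+\mathbb E\int_0^\infty g(\tau)\,\mathcal I[e^{-s\,\cdot}](\tau)\,d\tau.\tag{11}$$

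**Lemma 4.** *Suppose that (A2) holds and that $\mathbb Ee^{(s_l-s_{l'})\Delta}\ne1$ for $l\ne l'$. Then, almost surely, $N^{-1}\sum_ke^{(s_l-s_{l'})t_k}\to0$ for $l\neq l'$, and*
$$\frac1N\sum_{k=1}^Ne^{-s_lt_k}H(p)y(t_k)\to c_lG^*(s_l)\tilde H(s_l),\qquad H=p^a/A,\quad0\le a\le n .$$
*The convergence is locally uniform over stable monic $A$ with complex coefficients, and the limit is holomorphic in $A$.*

**Proof.** Extend the intervals and the noise to $k\in\mathbb Z$, and let $\tilde y$ be the interpolated output. On a compact set of denominators, $|g(\tau)|\le Ce^{-\alpha\tau}$ for some $C$ and some rational $\alpha>0$. The integral $\int_0^\infty e^{-\alpha\tau}|\tilde y(t_k-\tau)|\,d\tau$ is dominated by a stationary integrable sequence, because $x$ is bounded and the interpolated noise is a convex combination of two samples.

This has two consequences. Starting the filter at $-\infty$ instead of $t_1$ does not affect the limits. Also, by Birkhoff's theorem, the averages are almost surely locally bounded in $A$. They are holomorphic in $A$, so by Montel's theorem it suffices to prove convergence for each $A$ in a countable dense set.

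Fix $A$. Each average is a finite sum of averages of $X_k=e^{i\omega t_k}\xi_k$, with $\xi_k$ a stationary integrable function of the intervals and the noise. Multiplying by an independent uniform phase makes $X_k$ stationary. Its averages therefore converge almost surely, and it suffices to identify their limit in probability.

For the contribution of line $l'$ of $x$, we have $i\omega=s_{l'}-s_l$. Here $\xi_k$ is a bounded function of $\Delta_k,\Delta_{k-1},\dots$ with mean $c_{l'}G^*(s_{l'})\tilde H(s_{l'})$. If $l'=l$, the ergodic theorem gives the stated limit.

If $l'\ne l$, approximate $\xi_k$ in $L^1$ by a bounded function of the last $M$ intervals. For the approximant, independence gives
$$\mathbb EX_{k'}\bar X_k=\text{const}\cdot\phi^{\,k'-k-M},\qquad k'\ge k+M,$$
where $\phi=\mathbb Ee^{i\omega\Delta}\ne1$. The average has second moment $O(1/N)$, so its limit is zero. The choice $\xi_k=1$ gives the first claim.

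For the noise, $\xi_k=\sum_{b\ge0}\gamma_{k,b}v(t_{k-b})$. The $\gamma_{k,b}$ depend only on the intervals, and $\sum_b|\gamma_{k,b}|\le|H(\infty)|+\int|g|$. For fixed $b$, condition on the intervals. The bounded spectral density then shows that the average of the $b$-th term has second moment $O(1/N)$. The terms with $b>M$ have $L^1$ norm at most $\mathbb E|v|\,\mathbb E\sum_{b>M}|\gamma_{0,b}|$, which tends to zero as $M\to\infty$. So the noise contributes zero. ∎

**Lemma 5.** *Let $P$ be monic of degree $d$ with $\|P\|\le2R^d$. Then its zeros lie in $|s|\le R$. For every power series $f$ of finite norm, the remainder $f\bmod P:=\sum_af_a(s^a\bmod P)$ agrees with $f$ at these zeros, and*
$$\|f\bmod P\|\le\|f\| .$$
*Moreover, the quotient of a polynomial $f$ on division by $A^*$ has norm at most $\|f\|/(R-\rho)^n$.*

**Proof.** We have $\|s^d-P\|\le R^d$, so $|s^d-P(s)|<|s|^d$ for $|s|>R$. This locates the zeros.

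For $a\ge d$, the monomial $s^a$ is congruent to $s^{a-d}(s^d-P)$, which has degree below $a$ and norm at most $R^a$. By induction, $\|s^a\bmod P\|\le R^a$. Summing over $a$ gives the claims about the remainder.

Finally, $\|(s^a-\lambda^a)/(s-\lambda)\|\le R^a/(R-\rho)$ for $|\lambda|\le\rho$. Divide successively by the $n$ linear factors of $A^*$. ∎

**Lemma 6.** *Suppose that $\eta<\infty$. Then $\mathbb Ee^{i\omega\Delta}\neq1$ for $0<|\omega|\le2R$. If $A$ is stable and monic with $\|A\|<2R^n$, and $\delta\in\mathcal P_{n-1}$, then $D\delta=A\widetilde{(\delta/A)}-\delta$ agrees on $i[-R,R]$ with a power series satisfying $\|D\delta\|\le\eta\|\delta\|$.*

*Furthermore, $\eta\le(Rh)^2/2$ if $\Delta\le h\le1/(2R)$. If $\Delta$ is exponential with mean $h\le1/(6R)$, then $\eta\le81(Rh)^2/16$.*

**Proof.** Let $H=1/(s-\lambda)$ with $\operatorname{Re}\lambda<0$. Splitting (11) at the first grid point gives
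$$\big(1-\mathbb Ee^{(\lambda-s)\Delta}\big)\tilde H(s)=\mathbb E\int_0^\Delta e^{\lambda\tau}\Big(1-\frac\tau\Delta+\frac\tau\Delta e^{-s\Delta}\Big)d\tau.\tag{12}$$
The factor on the left equals $(s-\lambda)\,\mathbb E\int_0^\Delta e^{(\lambda-s)\tau}d\tau$. Hence $\tilde H(s)=(1+K(s,\lambda))/(s-\lambda)$, where
$$K(s,\lambda)=\frac{\mathbb E\int_0^\Delta e^{\lambda\tau}\sum_{a\ge2}\frac{(-s)^a}{a!}(\tau\Delta^{a-1}-\tau^a)\,d\tau}{\mathbb E\int_0^\Delta e^{(\lambda-s)\tau}\,d\tau}.$$

Give power series in two variables the norm $\sum|K_{ab}|R^{a+b}$. Since $\tau\Delta^{a-1}\ge\tau^a$, the numerator of $K$ has norm at most the numerator of $\eta$. The denominator of $K$ differs from the constant $\mathbb E\Delta$ by a series of norm at most $\mathbb E\int_0^\Delta(e^{2R\tau}-1)d\tau<\mathbb E\Delta$.

That denominator is thus invertible by a Neumann series, and $\|K\|\le\eta$. In particular, it does not vanish for $|s|,|\lambda|\le R$. Taking $\lambda=-s=i\omega/2$ proves the first claim.

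For $\Delta=h\Delta_0$ with $\Delta_0\le1$ of fixed law, the term $a=2$ gives the expansion in norm
$$K=\frac{\mathbb E\Delta^3}{12\,\mathbb E\Delta}\,s^2+O(h^3).\tag{13}$$

Now let $A$ have simple zeros $\lambda_i$. They lie in $|\lambda|\le R$ by Lemma 5. Partial fractions and Lagrange's formula give
$$D\delta(s)=\sum_i\frac{\delta(\lambda_i)K(s,\lambda_i)A(s)}{A'(\lambda_i)(s-\lambda_i)}=\sum_{a,b}K_{ab}\,s^a\,\big(s^b\delta\bmod A\big).\tag{14}$$
By Lemma 5, the last series has norm at most $\|K\|\|\delta\|$ and converges uniformly in $A$. The identity between the outer members of (14) therefore extends by continuity to multiple zeros.

For bounded intervals, the integral in the numerator of $\eta$ equals $\Delta\,\Phi(R\Delta)$, where
$$\Phi(z)=\int_0^1e^{zw}\big[1+w(e^z-1)-e^{zw}\big]dw .$$
The Taylor coefficients of $\Phi$ are non-negative and start at $z^2$. For $0<z\le1/2$, this gives
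$$\Phi(z)\le4z^2\Phi(\tfrac12)=4(\sqrt e-1)(5-3\sqrt e)z^2<0.14z^2 .$$
The integral in the denominator is at least $(3-e)\Delta>0.28\Delta$. Thus $\eta\le(Rh)^2/2$.

For exponential intervals, put $z=Rh$. The bracket in the numerator of $\eta$ is at most $R^2e^{R\Delta}\tau(\Delta-\tau)/2$. The numerator is therefore at most
$$\frac{R^2\,\mathbb E[\Delta^3e^{2R\Delta}]}{12}=\frac{hz^2}{2(1-2z)^4}.$$
The denominator equals $h(1-4z)/(1-2z)$. For $z\le1/6$, the ratio is at most $81z^2/16$. ∎

The next lemma uses Jacobi's representation of a least-squares solution as an average of solutions of square subsystems; see [1,2]. Here the weights may be complex.

**Lemma 7.** *Suppose that $\kappa(A)<\infty$. For every function $f$ on the lines, there is a unique $\Pi f\in\mathcal P_{q-1}$ such that*
$$\sum_l\nu_l\,\bar s_l^{\,a}\,(f-\Pi f)(s_l)=0,\qquad0\le a<q .$$
*It is given by $\Pi f=\sum_S\nu_Sf_S/\sum_S\nu_S$, where $f_S\in\mathcal P_{q-1}$ interpolates $f$ at the lines in $S$. If $f$ is a power series of finite norm, then $\|\Pi f\|\le\kappa(A)\|f\|$.*

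**Proof.** Let $\mathbf V$ be the $L\times q$ Vandermonde matrix of the lines. By the Cauchy–Binet formula, the matrix $\mathbf V^H\operatorname{diag}(\nu_l)\mathbf V$ of the equations has determinant $\sum_S\nu_S\ne0$. Cramer's rule, with Cauchy–Binet applied to its numerators, gives the formula for $\Pi f$.

For a power series, $f_S=f\bmod\prod_{l\in S}(s-s_l)$. This product has norm at most $(R+\rho)^q=2R^q$. So $\|f_S\|\le\|f\|$ by Lemma 5. ∎

The last lemma represents differentiation in the Laguerre basis, as in Turán's Markov inequality [16]. It also uses Weyl's inequality [10, Theorem 3.3.13]: the eigenvalues $\epsilon_i$ and singular values $\sigma_i$ of a square matrix satisfy $\prod(1+|\epsilon_i|)\le\prod(1+\sigma_i)$.

**Lemma 8.** *Let $A^*=(s+1)^n$ with $n\ge2$, and let $\Delta\equiv h$ with $(n-1)h\ge20$. For $e\in\mathcal P_{n-1}$, define $\Gamma e\in\mathcal P_{n-1}$ by requiring that $\Gamma e/A^*$ and $\widetilde{(e/A^*)}$ have the same Taylor coefficients of orders $1,\dots,n$ at $s=0$. Then $\Gamma$ is invertible and has an eigenvalue of modulus less than $1/2$.*

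**Proof.** We compute $\det\Gamma$, and then show that it is too small for all eigenvalues to have modulus at least $1/2$.

*The determinant.* The polynomial $\Gamma e$ is the remainder modulo $A^*$ of the degree-$n$ Taylor polynomial of $A^*\widetilde{(e/A^*)}$. So $\Gamma$ is defined for every stable $A^*$ and depends continuously on it.

First take distinct real poles $\lambda_i$, and use the basis $H_i=1/(s-\lambda_i)$. Put $w=(e^{sh}-1)/h$ and $\zeta_i=(e^{\lambda_ih}-1)/h$. Evaluating (12) gives
$$\tilde H_i=\text{const}+\frac{(\zeta_i/\lambda_i)^2}{w-\zeta_i}.$$
For $a\ge1$, the coefficient of $w^a$ in $\tilde H_i$ is $-\lambda_i^{-2}\zeta_i^{1-a}$. The coefficient of $s^a$ in $H_i$ is $-\lambda_i^{-2}\lambda_i^{1-a}$. Since $w=s+O(s^2)$, the change from $w$ to $s$ is unit triangular. Therefore $\det\Gamma$ is a ratio of Vandermonde determinants:
$$\det\Gamma=\prod_{i<i'}\frac{1/\zeta_i-1/\zeta_{i'}}{1/\lambda_i-1/\lambda_{i'}} .$$
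As all poles tend to $-1$, each factor tends to $(h/2)^2/\sinh^2(h/2)$. Hence
$$\det\Gamma=e^{-n(n-1)\chi(h)},\qquad\chi(h)=\ln\frac{\sinh(h/2)}{h/2}.\tag{15}$$

*The eigenvalues.* Let $\langle f_1,f_2\rangle=\int_0^\infty f_1f_2e^{-\tau}d\tau$, with norm $|\cdot|_2$. The Laguerre polynomials $\ell_a$ are orthonormal for this product, with $\ell_a(0)=1$ and $\ell_a'=-\sum_{b<a}\ell_b$.

Identify $e$ with the polynomial $g\in\mathcal P_{n-1}$ for which $e/A^*$ has impulse response $g(\tau)e^{-\tau}$. By (11), the definition of $\Gamma$ becomes
$$\langle\Gamma g,f\rangle=\langle g,\mathcal If\rangle\quad\text{for all } f\in\mathcal P_n^0:=\{f\in\mathcal P_n:f(0)=0\}.$$
The pairing of $\mathcal P_{n-1}$ with $\mathcal P_n^0$ is non-degenerate, as the choice $f=\tau g$ shows. The transpose of $\Gamma-I$ acts on $\mathcal P^0_n$ by
$$f\mapsto\sum_{a<n}\langle\mathcal If-f,\ell_a\rangle\,(\ell_a-\ell_n).$$

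Represent $f\in\mathcal P_n^0$ by the vector $\mathbf f$ of Laguerre coefficients of $f'$. Let $U$ be the $n\times n$ lower triangular matrix of ones. The polynomials $\ell_a-\ell_n$ are represented by the columns of $U$, and $|f''|_2\le|U^\top\mathbf f|$, where the last norm is Euclidean.

On each grid interval, Wirtinger's inequality bounds the unweighted $L^2$ norm of $\mathcal If-f$ by $(h/\pi)^2$ times that of $f''$. The weight varies by a factor $e^h$ over the interval. Thus
$$|\mathcal If-f|_2\le\gamma^2|f''|_2,\qquad\gamma=he^{h/4}/\pi .$$
The transpose of $\Gamma-I$ therefore has a matrix of the form $UXU^\top$, where $X$ has spectral norm at most $\gamma^2$. Its eigenvalues $\epsilon_i$ are those of $XU^\top U$, and Weyl's inequality gives
$$\prod_i(1+|\epsilon_i|)\le\det(I+\gamma^2U^\top U)=:d_n .$$

As $\det U=1$, the number $d_n$ is the determinant of the tridiagonal matrix $U^{-\top}U^{-1}+\gamma^2I$. It satisfies $d_n=(2+\gamma^2)d_{n-1}-d_{n-2}$, with $d_0=1$ and $d_1=1+\gamma^2$. Writing $\gamma=2\sinh(\vartheta/2)$, we obtain
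$$d_n=\frac{\cosh((n+\frac12)\vartheta)}{\cosh(\vartheta/2)}\le e^{n\vartheta}\le e^{n\gamma}.$$

*The contradiction.* Suppose that $|1+\epsilon_i|\ge1/2$ for all $i$. Then
$$|1+\epsilon_i|^{-1}\le\min\{2,(1+|\epsilon_i|)^2\},$$
because $(1-t)(1+t)^2\ge1$ on $[0,\frac12]$ and $(1+t)^2>2$ for $t\ge\frac12$. Multiplying over $i$ and using (15) gives
$$(n-1)\chi(h)\le\min\{\ln2,\ 2\gamma\}.\tag{16}$$

The product formula for $\sinh$ gives $\chi(h)\ge h^2/24-h^4/2880$. If $h\le0.9$, then $(n-1)\chi(h)\ge0.82h$, whereas $2\gamma\le0.80h$.

If $h\ge0.9$, we use that $\chi$ is convex with $\chi(0)=0$. This gives $(n-1)\chi(h)\ge20\,\chi(0.9)/0.9>0.74>\ln2$. Both cases contradict (16). ∎
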